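# Performance Limits for Batched Optimization: Matroid Constraints Are Harder than Cardinality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A batched strategy with batch size $k$ maximizes a polymatroid set function on $n$ elements using on the order of $n^k$ function evaluations. In 1978, Nemhauser and Wolsey determined the best guarantee available at this cost under a cardinality constraint. We show that their guarantee cannot be extended to general matroids, for any rank $K$ and any batch size $k<K$, by any randomized strategy that makes $o(n^{k+1})$ evaluations. We then determine the best guarantee for general matroids in three regimes. For a fixed batch size, it is $1-1/e+(k-1)/(eK)+o(1/K)$, whereas a cardinality constraint allows $k-1/2$ in place of $k-1$. For the largest batch size, it is $1-(\sqrt5-1)/(2K)$ up to an error exponentially small in $K$. For rank two, it is exactly $(1+1/e)/2$, and the cost jumps from nearly linear to quadratic at this value.

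**Keywords:** Batch · Greedy · Matroid · Query complexity · Submodular

**Mathematics Subject Classification:** 90C27 · 90C59 · 68Q17

## 1 Introduction

Assignment, coverage and sensor selection problems often ask for a feasible set that maximizes an objective with diminishing returns. The feasible sets usually form a matroid. The simplest case is a cardinality constraint, also called a uniform matroid.

The batched greedy strategy builds a solution by adding the best batch of $k$ elements at each step. Liu, Zhang, Chong and Pezeshki [1] studied how its guarantee depends on the batch size. They gave an exponential bound for uniform matroids and a harmonic bound for general matroids. Behind their work is a question about all strategies: how much performance can be bought at the cost of batch size $k$, and does the answer depend on the matroid?

For uniform matroids, Nemhauser and Wolsey [2] answered this question exactly. There is good reason to expect the same answer for general matroids. The best polynomial-time guarantee is $1-1/e$ in both cases [2, 3], and the two cases also agree at every value of the total curvature [4].

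Our main contribution is to show that the answers differ at every rank and every batch size below the rank. We also find the size of the difference. When the batch size is fixed and the rank is large, a general matroid costs exactly half an element of batch size. In particular, the greedy strategy exceeds $1-1/e$ by about $1/(2eK)$ on a uniform matroid of rank $K$, but no strategy of subquadratic cost retains a constant fraction of this surplus on partition matroids. At the other extreme, we determine the performance at which exhaustive search becomes unavoidable, up to an exponentially small error, and exactly for rank two. These last two results require new strategies. Throughout, strategies may randomize and may evaluate the objective outside the matroid.

The classical hard instances cannot reveal these differences, because they treat all elements outside the optimal solution alike. In our instances, two elements from the same part of a partition matroid overlap less than two elements from different parts. Feasible sets are therefore worse than typical sets of the same size. The difficulty is to arrange this while keeping the objective submodular and the optimal solution hidden.

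Section 2 gives definitions and reviews earlier results. Section 3 proves the separation and then treats fixed batch sizes, the largest batch size, and rank two. Section 4 gives examples, and Section 5 lists open problems.

## 2 Preliminaries

### 2.1 Polymatroid Set Functions and Strategies

Let $(X,\mathcal I)$ be a matroid of rank $K$ with $|X|=n$. A *polymatroid set function* is a nondecreasing submodular function $f:2^X\to\mathbb R$ with $f(\emptyset)=0$. We write $S+j$ for $S\cup\{j\}$, $\varrho_j(S)=f(S+j)-f(S)$, $[K]=\{1,\dots,K\}$, and $y_+=\max\{y,0\}$. The problem is
$$\text{maximize } f(S)\quad\text{subject to } S\in\mathcal I ,$$
and $O$ denotes an optimal base.

A *strategy* knows the matroid, may randomize, and has unlimited computing time. It learns $f$ only by evaluating it at sets of its choice, feasible or not. It is a *$\theta$-approximation* if its output $S\in\mathcal I$ satisfies $\mathbb Ef(S)\ge\theta f(O)$ on every instance with $n$ large enough.

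Fix $1\le k<K$. We define $\alpha(K,k)$ as the supremum of all $\theta$ such that some $\theta$-approximation for all matroids of rank $K$ makes $o(n^{k+1})$ evaluations as $n\to\infty$. Throughout, we write
$$r=K-k+1,\qquad \beta(K,k)=1-\frac rK\Big(1-\frac1r\Big)^r .$$

### 2.2 Review of Previous Work

The greedy strategy is a $(1-(1-1/K)^K)$-approximation for uniform matroids [5] and a $1/2$-approximation for general matroids [6]. Liu et al. [1] gave batched versions of these bounds in terms of a batched curvature.

Calinescu et al. [3] obtained $1-1/e$ for all matroids, and Filmus and Ward [7] did so by local search. Terao [8] recently obtained $1-1/e-\epsilon$ with nearly linearly many evaluations at every rank. Sviridenko et al. [4] showed that $1-c/e$ is optimal at total curvature $c$, for both uniform and general matroids. Pedramfar and Aggarwal [9] extended this agreement to weaker forms of diminishing returns.

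Filmus and Ward [10] also found rank-dependent ratios for their local search on coverage functions. Their tight examples limit local search rather than arbitrary strategies. To our knowledge, the best previous bounds on $\alpha(K,k)$ are the two reviewed next, apart from such rank-dependent refinements of the guarantee.

### 2.3 Performance Bounds from Partial Enumeration

**Theorem 2.1** [2]. *For a uniform matroid, enumerating all sets of $k-1$ elements and completing each greedily is a $\beta(K,k)$-approximation with $O(n^k)$ evaluations. No algorithm with $O(n^k)$ evaluations has a better guarantee.*

**Theorem 2.2** (a standard consequence of [7]). *We have $\alpha(K,k)\ge 1-r/(eK)$.*

To see this, note that some $P\subseteq O$ with $|P|=k-1$ has $f(O)-f(P)\le (r/K)f(O)$. For every independent set $P$ of this size, run the $(1-1/e-\epsilon)$-approximation of [7] on the contraction by $P$. For fixed $K$ and $\epsilon$, each run has nearly linear cost.

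### 2.4 Two Standard Tools

For a set function $U$, the *drop* of $j$ at $S$ is $U(S)-U(S+j)$. For distinct $j,j'\notin S$, the *second difference* is
$$U(S)-U(S+j)-U(S+j')+U(S+j+j').$$
The function $U$ is supermodular if and only if all second differences are nonnegative, that is, adding one element never increases the drop of another.

**Lemma 2.1.** *If $U$ is nonincreasing on these four sets and its second difference is nonnegative, then the same holds for $(U-\epsilon)_+$.*

This holds because $y\mapsto(y-\epsilon)_+$ is convex and nondecreasing.

**Lemma 2.2** [11, Theorem 2.2]. *Suppose that, in each of $H$ rounds, at most $n$ actions receive gains in $[0,M]$. The exponential weights rule chooses a distribution on the actions from past gains only. For every sequence of gains, the sum of its mean gains is at least the total gain of the best action minus $M\sqrt{(H/2)\ln n}$.*

## 3 Main Results

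### 3.1 Hiding the Optimal Solution

All our hard instances use a partition matroid. The ground set has $K$ parts of size $n/K$, and a feasible set contains at most one element of each part. Part $i$ has one *special* element $o_i$, and its other elements are *ordinary*.

We describe a set $S$ by a pair $(x,T)$. Here $x_i$ counts the ordinary elements of $S$ in part $i$, and $T=\{i:o_i\in S\}$. Let $|x|=\sum_ix_i$, let $1_T$ be the indicator vector of $T$, and let $\mathbf 1=1_{[K]}$.

Call a function $U(x,T)\ge0$ on $\mathbb Z_{\ge0}^K\times2^{[K]}$ *$k$-blind* if:

1. the set function it defines is nonincreasing and supermodular;
2. $U(x,T)=U(x+1_T,\emptyset)$ whenever $|T|\le k$;
3. $U(0,[K])=0<U(0,\emptyset)$, and $U(x,\emptyset)\to0$ as $|x|\to\infty$.

The following lemma is the hiding argument of [2], adapted to partition matroids.

**Lemma 3.1.** *If $U$ is $k$-blind, then $\alpha(K,k)\le 1-U(\mathbf 1,\emptyset)/U(0,\emptyset)$.*

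*Proof.* Scale so that $U(0,\emptyset)=1$, and fix $0<\epsilon<1$. Define
$$f(S)=1-\max\{U(x,T),\epsilon\},\qquad f_*(S)=1-\max\{U(x+1_T,\emptyset),\epsilon\}.$$
By Lemma 2.1, $f$ is a polymatroid set function, and its optimal value is $1-\epsilon$. The function $f_*$ does not depend on which elements are special.

By properties 1–3, there is an $L$, independent of $n$, such that $f(S)=f_*(S)$ unless $|S|\le L$ and $|T|>k$. Choose the special elements independently and uniformly. For fixed $S$, this exception has probability at most $\binom L{k+1}(K/n)^{k+1}$.

Fix the random choices of a strategy with $o(n^{k+1})$ evaluations, and run it on $f_*$. With probability $1-o(1)$, the two functions agree on every evaluated set and on the output. In that event, the run on $f$ is identical, and its output has value at most $1-U(\mathbf 1,\emptyset)$. Average over the random choices, and let $n\to\infty$ and then $\epsilon\to0$. ∎

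### 3.2 Separation for Every Rank and Batch Size

The next proposition modifies the hard function of [2] by a term that counts occupied parts.

**Proposition 3.1.** *Let $l=K-k$, $0<\lambda<1$, and $\mu=1-\lambda$, with $\mu l\le1$. Let $0\le\chi_1\le\dots\le\chi_l$, and write $\chi(w)=\chi_1+\dots+\chi_w$. Suppose that, for $1\le w\le l$,*
$$\text{(a) }\chi_w\le\mu^2(w+\chi(w)),\qquad \text{(b) }1+\chi_w\le\frac1\lambda,\qquad \text{(c) }1+\chi_w\le\frac\mu\lambda\big(l+\chi(w-1)\big).$$
*Then $\alpha(K,k)\le1-\lambda^l(l+\chi(l))/K$.*

*Proof.* For a set $S$, let $a=K-|T|$, let $z$ be the number of empty parts, and let $w=a-z$. Define
$$V(S)=\begin{cases}\lambda^{|x|}\big(a+\chi(w)\big),&a\le l,\\[2pt] \lambda^{|S|-k}\big(l+\chi((l-z)_+)\big),&a\ge l.\end{cases}$$
The two formulas agree when $a=l$. We first show that $V$ is nonincreasing and supermodular. Consider adding $j$ and $j'$ to $S$.

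*Case 1: both elements are ordinary, or $a\ge l$ still holds after adding both.* On the sets involved, $V$ is a positive multiple of $\lambda^{|S|}b(z)$, where $b$ is nonnegative, nonincreasing and convex. Write $b_i=b(z-i)$. By (a),
$$b_0\ge(1-\mu^2)b_1\ge\lambda b_1,$$
so the drops are nonnegative.

If $j$ lies in an occupied part, its drop is $\mu V$, which cannot increase. The same applies to $j'$. If $j$ and $j'$ lie in the same empty part, the second difference is a positive multiple of $b_0-(1-\mu^2)b_1\ge0$. If they lie in different empty parts, it is a positive multiple of
$$b_0-2\lambda b_1+\lambda^2b_2\ \ge\ \mu\big((1+\lambda)b_0-2\lambda b_1\big)\ \ge\ \mu^2\lambda^2b_1\ \ge\ 0,$$
where the first step uses $b_2\ge2b_1-b_0$.

*Case 2: $j$ is special and $a\le l$.* The drop of $j$ is $\lambda^{|x|}$ if its part is empty, and $\lambda^{|x|}(1+\chi_w)$ otherwise. By (b), it lies between $\lambda^{|x|}$ and $\lambda^{|x|-1}$, so adding an ordinary element cannot increase it. Adding another special element leaves $|x|$ and the part of $j$ unchanged and does not increase $w$, so it cannot increase the drop either.

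*Case 3: both elements are special and $a=l+1$.* Put $\chi_0=\chi(-1)=0$. If the part of $j$ is empty, then by (c) its drop at $S$ is
$$\lambda^{|x|}\Big(\frac\mu\lambda\big(l+\chi(w-1)\big)-\chi_w\Big)\ge\lambda^{|x|}.$$
Otherwise, its drop is
$$\lambda^{|x|}\frac\mu\lambda\big(l+\chi(w-1)\big)\ge\lambda^{|x|}\big(1+\chi_{\min\{w,l\}}\big).$$
In both situations, Case 2 shows that the drop at $S+j'$ is no larger.

Now put $U(S)=K-|S|$ for $|S|\le k$, and $U(S)=V(S)$ for $|S|\ge k$. These agree when $|S|=k$, because then $z\ge l$ and $V(S)=l$.

Only the second differences with $|S|=k-1$ remain to be checked. They are nonnegative provided that $V\ge l-1$ on sets of size $k+1$. Such a set either consists of special elements and has $V=l-1$, or has $V\ge\lambda l\ge l-1$.

For $|T|\le k$, the value of $U$ depends only on $|S|$ and $z$. Property 3 is immediate, so $U$ is $k$-blind. Finally, $U(0,\emptyset)=K$ and $U(\mathbf 1,\emptyset)=\lambda^l(l+\chi(l))$. Apply Lemma 3.1. ∎

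**Theorem 3.1.** *For all $1\le k<K$,*
$$\beta(K,k)-\frac1{eK}\ \le\ \alpha(K,k)\ \le\ \beta(K,k)-\frac1{500K}.$$

*Proof.* The first inequality follows from Theorem 2.2 and $(1-1/r)^{r-1}\ge1/e$.

For the second, let $l=r-1$ and $\epsilon=1/(10r)$, and define
$$\lambda=\frac l{r+\epsilon},\qquad \chi_w=\min\Big\{\frac w{r^2},\ \epsilon+\frac{\chi(w-1)}l\Big\}.$$
The sequence $\chi_w$ is nondecreasing. We have $\mu/\lambda=(1+\epsilon)/l$ and $1/r\le\mu\le1/l$. The first term in the minimum gives (a) and (b), and the second gives (c).

Appendix A shows that
$$\Big(1+\frac{\chi(l)}l\Big)\Big(1+\frac\epsilon r\Big)^{-l}\ge1+\frac{0.009}r. \tag{1}$$
The left side equals $\lambda^l(l+\chi(l))$ divided by $r(1-1/r)^r$. Since $(1-1/r)^r\ge1/4$, it follows that $\lambda^l(l+\chi(l))\ge r(1-1/r)^r+1/500$. Apply Proposition 3.1. ∎

**Remark 3.1.** For $k=1$ and every $K\ge2$, the greedy bound $1-(1-1/K)^K$ requires $\Omega(n^2)$ evaluations on a partition matroid. On a uniform matroid, $Kn$ evaluations suffice.

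### 3.3 The Optimal Bound for a Fixed Batch Size

For fixed $k$, we have
$$\beta(K,k)=1-\frac1e+\frac{k-1/2}{eK}+O(K^{-2}).$$
The following theorem gives the corresponding expansion for general matroids.

**Theorem 3.2.** *For every fixed $k\ge1$, as $K\to\infty$,*
$$\alpha(K,k)=1-\frac1e+\frac{k-1}{eK}+O\Big(\frac1{K\sqrt{\log K}}\Big).$$

The proof uses a function that is almost linear within each part near the feasible sets. To stay hidden, a special element must then have a larger drop in a more crowded part. This dependence has to be switched off when few special elements are missing. Switching it off at a single scale destroys convexity, but only in one dyadic range of part counts. We therefore average over logarithmically many scales.

*Proof.* Theorem 2.2 gives the lower bound. For the upper bound, let $K$ be large in terms of $k$.

*Step 1: notation.* Let $\mathcal B$ be the set of powers of two in $[K^{1/10},K^{1/5}]$. Put
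$$h=1/K,\qquad m=|\mathcal B|,\qquad \eta=m^{-1/2}=\Theta(1/\sqrt{\log K}),\qquad\gamma=1-3\eta .$$
We use the real variables $\xi=hx$, and write $t=\sum_i\xi_i$, $q=\frac12\sum_i\xi_i^2$, and $\xi(A)=\sum_{i\in A}\xi_i$.

All estimates are uniform over the region $\{\xi\ge0:\ t\le4\ln K\}$ and over all indices and index sets. A quantity is *negligible* if it is $O(K^{-1/10}(\log K)^{O(1)})$, and we write $\mathrm{ng}$ for any such quantity. A function is *$C^j$-negligible* if it and all its partial derivatives of order at most $j$ are negligible. Negligible quantities are $o(\eta)$, even after multiplication by a power of $\log K$.

Fix a smooth convex function $\psi$ with $\psi(y)=0$ for $y\le1$, $\psi(y)=y-3/2$ for $y\ge2$, and $\psi''\le2$. Define
$$s_b=2\eta+\frac\eta b\sum_{j=1}^K\psi(b\xi_j/\eta)\quad(b\in\mathcal B),\qquad \bar s=\frac1m\sum_{b}s_b .$$
Then $0\le s_b\le2\eta+t$ and $0\le\partial_js_b\le1$, and the mixed derivatives of $s_b$ vanish. Moreover,
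$$\xi(A)\le s_b\ \text{ whenever }|A|\le b,\qquad\qquad \frac1m\sum_b\frac{\partial_j^2s_b}{b}\le\frac2{m\eta}=2\eta. \tag{2}$$
The first inequality follows from $\psi(y)\ge y-3/2$. The second holds because $\partial_j^2s_b$ vanishes unless $\eta/b<\xi_j<2\eta/b$, and these intervals are disjoint.

*Step 2: the visible function.* Define
$$W=\eta+q/\eta^2,\qquad\Gamma=k-1+\bar s+4W+2\eta,$$
$$P=t+\gamma q+h\big(t\Gamma-\gamma t^2/2\big),\qquad u=e^{-P}.$$
Derivatives of $s_b$ of order at most three are $O(K^{2/5}\log K)$, so the last term of $P$ is $C^3$-negligible. Hence, for all $i$ and $j$, including $i=j$,
$$-\frac{\partial_iu}u=1+\gamma\xi_i+\mathrm{ng},\qquad \frac{\partial_i\partial_ju}u=(1+\gamma\xi_i)(1+\gamma\xi_j)-\gamma1_{\{i=j\}}+\mathrm{ng}\ \ge\ 3\eta+\mathrm{ng}. \tag{3}$$

Define $\delta_i$ by $u(\xi+he_i)=(1-h\delta_i)u(\xi)$. Then $\delta_i=(1-e^{-hG_i})/h$, where $G_i$ is the average of $\partial_iP$ on the segment from $\xi$ to $\xi+he_i$. It follows that
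$$\varepsilon_i:=\delta_i-1-\gamma\xi_i\quad\text{is $C^2$-negligible.}$$

Since $\Gamma$ is nondecreasing,
$$G_i\ge1+\gamma(\xi_i+h/2)+h\Gamma-\gamma ht-h^2,$$
and so $\sum_iG_i\ge K+\Gamma+\gamma/2-h$. Also, $\delta_i\ge G_i-hG_i^2/2$ and $h\sum_iG_i^2=1+\mathrm{ng}$. Therefore $\sum_i\delta_i\ge K+\Gamma-3\eta/2+\mathrm{ng}$, and
$$\tau:=\sum_i\delta_i-K-\bar s\ \ge\ k-1+4W+\eta/3. \tag{4}$$

For $|T|\le k$, define $\zeta_T$ by
$$u(\xi+h1_T)=h\,u(\xi)\Big(K-\sum_{i\in T}\delta_i+\zeta_T\Big). \tag{5}$$
Telescoping twice expresses $hu(\xi)\zeta_T$ as a sum of mixed second differences of $u$, one for each pair $\{i,j\}\subseteq T$. Each is $h^2$ times an average of $\partial_i\partial_ju$ over translates of $\xi$ by at most $kh$ in $\ell_1$-norm. Thus $\zeta_T$ is $C^1$-negligible, and (3) gives
$$\zeta_T/h=\sum_{\{i,j\}\subseteq T}(1+\gamma\xi_i)(1+\gamma\xi_j)+\mathrm{ng}.$$
Let $y=\max_i\xi_i$. Since $k^2y\le\eta/2+k^4y^2/(2\eta)$ and $q\ge y^2/2$, we obtain
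$$\Big|\zeta_T/h-\binom{|T|}2\Big|\le k^2(y+y^2)+\mathrm{ng}\le W. \tag{6}$$

*Step 3: the full function.* Put
$$\sigma_0=h\Big(\binom k2+k-1+3W\Big),\qquad\sigma_1=\frac{\tau-\sigma_0}{K-k-1}.$$
Both are $C^2$-negligible, because $\tau=\gamma t+\sum_i\varepsilon_i-\bar s$. By (4), $\sigma_1\ge h(k-1+4W)$.

For $|T|\le k$, let $U(x,T)=u(\xi+h1_T)$. For $|T|>k$, write $A=[K]\setminus T$ and $a=|A|$, and let $U(x,T)=h\,u(\xi)Z_A$, where
$$Z_A=\sum_{i\in A}(1+\varepsilon_i-\sigma_1)+\frac1m\sum_{b\in\mathcal B}\min\Big\{1,\frac ab\Big\}\big(\gamma\xi(A)-s_b\big).$$
If $|T|\in\{k+1,k+2\}$, all the minima equal one, and therefore
$$Z_A=K-\sum_{i\in T}\delta_i+\sigma_0+(|T|-k-1)\sigma_1. \tag{7}$$

*Step 4: monotonicity and supermodularity for $t\le3\ln K$.* Drops and second differences that involve only sets with $|T|\le k$ are nonnegative by (3). We check the others, starting from a set $(x,T)$.

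*Two ordinary elements, $|T|>k$.* If $a=0$, then $U=0$. Otherwise, put $H=Z_A/a$. Since $\min\{1,a/b\}/a\le1/b\le K^{-1/10}$, the function $H-1$ is $C^1$-negligible. By (2), $\partial_i\partial_jH\ge-2\eta+\mathrm{ng}$. Now (3) gives $\partial_i(uH)<0$ and
$$\partial_i\partial_j(uH)/u\ge3\eta-2\eta+\mathrm{ng}>0.$$

*One special and one ordinary element, $|T|\ge k$.* The drop of $o_i$ has the form $huD$, where $D-1-\theta\gamma\xi_i$ is $C^1$-negligible for some $\theta\in[0,1]$ independent of $\xi$. For $|T|=k$, this follows from (5) and (7), which give $D=\delta_i+\zeta_T-\sigma_0$. For $|T|>k$, take $\theta=m^{-1}\sum_b\min\{1,a/b\}$, and note that each minimum changes by at most $K^{-1/10}$ when $a$ decreases by one. Thus $D>0$, and for every $j$,
$$\partial_j(uD)/u\le-1+\gamma+\mathrm{ng}<0.$$

*Two special elements $o_i$ and $o_j$.* If $|T|=k-1$, the second difference is $hu(\zeta_T-\zeta_{T+i}-\zeta_{T+j}+\sigma_0)$. If $|T|=k$, it is $hu(\zeta_T-\sigma_0+\sigma_1)$. Both are nonnegative by (6), the definition of $\sigma_0$, and the lower bound on $\sigma_1$.

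For $|T|>k$, it suffices to show that $Z_A$ is supermodular in $A$. Its first sum is modular. Fix $b$ and put $c_a=\min\{1,a/b\}$. For a set $A$ of size $a$ and $i,j\notin A$, the second difference of the term for $b$ is
$$(c_{a+2}-c_{a+1})\,\gamma(\xi_i+\xi_j)+(c_{a+2}-2c_{a+1}+c_a)\big(\gamma\xi(A)-s_b\big).$$
The first product is nonnegative. The second vanishes unless $a=b-1$. In that case both its factors are nonpositive, by (2).

*Step 5: conclusion.* For $2.5\ln K\le t\le3\ln K$, we have $U\le u\le K^{-2}$. Replace $U$ by $(U-K^{-2})_+$ for $t\le3\ln K$, and by zero elsewhere. By Lemma 2.1, the resulting function is $k$-blind.

At $x=\mathbf 1$, we have $t=1$, $q=h/2$ and $\bar s=2\eta$. Hence $P=1+h\Gamma$ with $\Gamma\le k-1+9\eta$. Since $u(0)=1$, Lemma 3.1 yields
$$\alpha(K,k)\le1-e^{-1-h\Gamma}+K^{-2}\le1-\frac1e+\frac{k-1+9\eta}{eK}+K^{-2}.\qquad∎$$

**Remark 3.2.** For every fixed batch size, the strategy of Theorem 2.2 is therefore optimal up to $o(1/K)$. The next subsection shows that this fails for large batch sizes.

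### 3.4 The Optimal Bound for the Largest Batch Size

The number $\alpha(K,K-1)$ is the best guarantee available at a cost of lower order than exhaustive search. The guarantee for uniform matroids is $\beta(K,K-1)=1-1/(2K)$, and Theorem 2.2 gives $1-2/(eK)$.

For a base $B$ and any set $R$, define
$$\omega(B,R)=\min_{b\ne b'\in B}\Big\{f\big(R\cup(B-b)\big)+f\big(R\cup(B-b')\big)-f\big(R\cup(B-b-b')\big)\Big\}.$$
By submodularity and monotonicity, $\omega(B,R)\ge f(B)$. We say that $R$ *refutes* $B$ if $\omega(B,R)<f(O)$. Let $F_1=F_2=1,F_3=2,\dots$ be the Fibonacci numbers, and put $y_K=F_{2K-1}/F_{2K}$.

**Proposition 3.2.** *Consider $K$ disjoint pairs of elements whose $2^K$ transversals are all bases. Suppose that no transversal is refuted by a subset of the other $K$ elements. Then some transversal has value at least $(1-y_K/K)f(O)$.*

*Proof.* Let $p_m$ be the average of $f(O)-f(S)$ over the sets $S$ that contain $m$ whole pairs and one element of every other pair. Define $q_m$ in the same way, except that one of the other pairs is missed entirely. For $0\le m\le K-2$, we claim that
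$$2p_m\le q_m+p_{m+1},\qquad p_m+q_{m+1}\le q_m .$$
The first inequality is submodularity within a pair. For the second, take a transversal $B$ and distinct $b,b'\in B$. Let $R$ consist of the partner of $b'$ and the partners of $m$ elements of $B-b-b'$. The expression in braces above is at least $f(O)$. Average over all these choices.

If $p_{m+1}\le yq_{m+1}$ with $y>0$, the two inequalities give $p_m\le\frac{1+y}{2+y}q_m$. Monotonicity gives $p_{K-1}\le q_{K-1}$. Since $y_1=1$ and $\frac{1+y_j}{2+y_j}=y_{j+1}$, we conclude that $p_0\le y_Kq_0$.

Finally, let $g_j$ be the average value of a $j$-element subset of a transversal. This sequence is concave and $g_0=0$. The empty set refutes no transversal, so
$$f(O)\le2g_{K-1}-g_{K-2}\le\frac K{K-1}g_{K-1}.$$
Thus $q_0\le f(O)/K$, and hence $p_0\le y_Kf(O)/K$. ∎

This suggests the following strategy.

*Step 1.* Draw $\lceil(K+1)\sqrt n\ln n\rceil$ independent random sets $R$. For each, choose $j$ uniformly from $\{0,\dots,K\}$ and take $j$ independent uniform elements of $X$.

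*Step 2.* Evaluate $f(R\cup J)$ for every sampled $R$ and every $J$ with $|J|\le K-1$. Give each base $B$ the score $\min_R\omega(B,R)$.

*Step 3.* Evaluate the $\lceil n^{K-\delta}\rceil$ bases of highest score (or all bases, if there are fewer), where $\delta=2^{-K-2}$. Return the best.

**Theorem 3.3.** *For every $K\ge2$,*
$$1-\frac{F_{2K-1}}{K\,F_{2K}}\ \le\ \alpha(K,K-1)\ \le\ 1-\frac{\sqrt5-1}{2K}.$$
*The two bounds differ by $O(\varphi^{-4K})$, where $\varphi=(1+\sqrt5)/2$.*

*Proof.* For the upper bound, apply Proposition 3.1 with $l=1$, $\lambda=\varphi^{-2}$ and $\mu=\chi_1=\varphi^{-1}$. Conditions (a) and (c) hold with equality, (b) reads $\varphi\le\varphi^2$, and $\lambda(1+\chi_1)=\varphi^{-1}$.

For the lower bound, note that the strategy above makes $O(n^{K-\delta})$ evaluations. Call a base *poor* if its value is less than $(1-y_K/K)f(O)$. Let $\mathcal C\subseteq X^K$ consist of the ordered poor bases that a single random $R$ refutes with probability at most $n^{-1/2}$. With probability at least $1-1/n$, Step 1 refutes every other poor base.

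We bound $p=|\mathcal C|/n^K$ by the counting argument behind Erdős's theorem on complete partite hypergraphs [12]. Choose $K$ pairs of independent uniform elements. Applying the Cauchy–Schwarz inequality once in each coordinate shows that all $2^K$ transversals lie in $\mathcal C$ with probability at least $p^{2^K}$.

In that event, either two chosen elements coincide, which has probability $O(1/n)$, or Proposition 3.2 gives a transversal $B\in\mathcal C$ refuted by a subset $R$ of the other elements. There are $4^K$ choices for the positions of $B$ and $R$. For each choice, $R$ is independent of $B$, so the probability that $B$ lies in $\mathcal C$ and is refuted is at most $(K+1)n^{-1/2}$. Hence $p^{2^K}=O(n^{-1/2})$ and $|\mathcal C|=O(n^{K-2\delta})$.

The unrefuted bases have higher scores than all others, and they include $O$. For large $n$, Step 3 therefore evaluates either all of them or more than $|\mathcal C|$ of them. With probability at least $1-1/n$, it finds a base that is not poor.

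The last assertion follows from the identity $y_K-\varphi^{-1}=\varphi^{-2K}/F_{2K}$. ∎

### 3.5 The Exact Bound for Rank Two

Put $\alpha^*=(1+1/e)/2$, and define
$$m_i=\int_0^1t^{i-1}(1-t)e^{-t}\,dt,\qquad\nu_i=m_i-m_{i+1}\quad(i\ge1),\qquad\nu_0=\frac{1-1/e}2 .$$
Then $m_1=1/e$ and $\nu_1=1-2/e$. The sequence $\nu_i$ is positive and decreasing, and $\sum_{i\ge0}\nu_i=\alpha^*$.

**Proposition 3.3.** *Let $g:\mathbb Z_{\ge0}^2\to\mathbb R$ be bounded, symmetric, and concave in each variable, with $g(0,0)=0$. Then*
$$g(1,1)\ge\sum_{i\ge0}\nu_i\big(g(i+1,0)+g(i,1)-g(i,0)\big).$$

*Proof.* Let $i\ge2$. Integrating the derivative of $t^{i-1}(1-t)^2e^{-t}$ over $[0,1]$ gives
$$(i-1)m_{i-1}=(i+1)m_i+\nu_i.$$
Place masses $m_i$, $\nu_i$ and $\nu_{i-1}-\nu_i$ at the points $i+1$, $1$ and $0$, respectively. Their total is $m_{i-1}$ and their barycenter is $i-1$. By symmetry and Jensen's inequality for $g(i,\cdot)$,
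$$m_{i-1}\,g(i-1,i)\ge m_i\,g(i,i+1)+\nu_i\,g(i,1)+(\nu_{i-1}-\nu_i)\,g(i,0).$$
Since $m_1=2\nu_0-\nu_1=1/e$, concavity also gives
$$g(1,1)\ge m_1\,g(1,2)+\nu_1\,g(1,1)+(2\nu_0-\nu_1)\,g(1,0).$$
Add all these inequalities. The terms $m_i\,g(i,i+1)$ cancel in succession and tend to zero. The remaining series converges absolutely, and rearranging it gives the claim. ∎

**Theorem 3.4.** *We have $\alpha(2,1)=(1+1/e)/2$. Every smaller guarantee is attainable with $O(n\log n)$ evaluations, and no larger guarantee is attainable with $o(n^2)$ evaluations.*

*Proof.* *Upper bound.* Let $s$ be a Poisson random variable with mean one, and put
$$u(i,j)=\mathbb E\big[(s-i)_+(s-j)_+\big].$$
Then $u(0,0)=2$ and $u(1,1)=1-1/e$. Define $U(x,T)=u(x+1_T)$ for $|T|\le1$, and $U(x,[2])=0$.

Each factor in $u$ is nonnegative, nonincreasing and convex. So $U$ is nonincreasing, and its second differences are nonnegative on sets with $|T|\le1$. If $S$ together with one of the two added elements already contains both special elements, the required inequality is monotonicity.

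It remains to consider adding both special elements. By symmetry, take $i\ge j$. The second difference is
$$u(i,j)-u(i+1,j)-u(i,j+1)=\mathbb E\big[1_{\{s>i\}}\big(1-(s-i-1)(s-j-1)\big)\big].$$
This is smallest at $j=0$, where it equals $\mathbb E(s-i)_+-\mathbb E[s(s-1-i)_+]$. That is zero by the Poisson identity $\mathbb E[s\,G(s-1)]=\mathbb E\,G(s)$. Hence $U$ is $1$-blind, and Lemma 3.1 gives $\alpha(2,1)\le\alpha^*$.

*Lower bound.* Delete the loops. The remaining elements split into parallel classes, and the bases are the pairs from different classes. Assign each class at random to one of two sides. Every pair with one element on each side is then a base. With probability $1/2$, the optimal base $\{o_1,o_2\}$ is such a pair. Assume that this happens.

Run exponential weights on each side for $H=\lceil2\epsilon^{-2}\ln n\rceil$ rounds. In a round with distributions $\pi_1$ and $\pi_2$, proceed as follows.

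1. Draw $i$ with probability $\nu_i/\alpha^*$ and choose a side uniformly. Let $R$ be the set of $i$ independent samples from the distribution on that side.
2. Give each element $j$ the gain $\varrho_j(R)$.
3. Independently draw $a\sim\pi_1$ and $b\sim\pi_2$, and evaluate $f(\{a,b\})$.

Return the best pair. Each round takes $O(n)$ evaluations. The gains are bounded by $M=\max_jf(\{j\})\le f(O)$.

Condition on the history before a round. Take the expected value of $f$ on $i$ samples from $\pi_1$ together with $j$ samples from $\pi_2$, and let $g(i,j)$ be its symmetrization in $i$ and $j$. Submodularity and monotonicity make $g$ concave in each variable. Proposition 3.3 gives
$$\mathbb Ef(\{a,b\})\ge\alpha^*\,\mathbb E\big[f(R)+\varrho_a(R)+\varrho_b(R)\big].$$
On the other hand, $f(R)+\varrho_{o_1}(R)+\varrho_{o_2}(R)\ge f(O)$ for every $R$. Average over the rounds and apply Lemma 2.2 on both sides. The best pair has expected value at least $\alpha^*(1-\epsilon)f(O)$.

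Finally, repeat with $\lceil\log_2(1/\epsilon)\rceil$ independent assignments of the classes, skipping any that leaves a side empty. The resulting guarantee is $\alpha^*(1-\epsilon)^2$. ∎

## 4 Examples

### 4.1 Small Ranks

The following table compares Theorems 3.3 and 3.4 with the guarantees reviewed in Section 2.3.

| Rank $K$ | Batch size $k$ | Theorem 2.2 | General matroids, $\alpha(K,k)$ | Uniform matroids, $\beta(K,k)$ |
|---|---|---|---|---|
| 2 | 1 | 0.6321 | 0.6839… | 0.7500 |
| 3 | 2 | 0.7547 | 0.7916 to 0.7940 | 0.8333 |
| 4 | 3 | 0.8161 | 0.8452 to 0.8455 | 0.8750 |
| 5 | 4 | 0.8528 | 0.8763 to 0.8764 | 0.9000 |

### 4.2 Two Teams That Act Independently

Suppose that two teams choose correlated random sets of actions $A$ and $B$, and let $B'$ be an independent copy of $B$. The correlation gap [13] guarantees that acting independently retains a fraction $1-1/e$ of the expected value. For two teams, Proposition 3.3 gives the sharp inequality
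$$\mathbb Ef(A\cup B')\ \ge\ \frac{1+1/e}2\ \mathbb Ef(A\cup B).$$
To prove it, define $g$ as in Theorem 3.4, using independent copies of $A$ and of $B$. Then use $f(R\cup A)+f(R\cup B)-f(R)\ge f(A\cup B)$.

To see that the constant is sharp, match two large parts perfectly. Set $U=0$ on every set that contains a matched pair, and use the function $u$ of Theorem 3.4 elsewhere. The same check shows that $2-U$ is a polymatroid set function. A uniformly random matched pair has value $2$, while the expected value of an independent pair tends to $1+1/e$ as the parts grow.

## 5 Perspectives and Open Problems

Theorem 3.1 places $K(\beta-\alpha)$ between two positive constants. As $K\to\infty$, this quantity tends to $1/(2e)$ for fixed $k$, and to $(\sqrt5-2)/2$ for $k=K-1$. We have not determined its behavior between these regimes, for instance at $k=K/2$. We also do not know the true order of the error term in Theorem 3.2.

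The strategies of Theorems 2.2 and 3.4 cost $n^k$ up to logarithmic factors, but that of Theorem 3.3 saves only a small power of $n$ over exhaustive search. It is open whether its guarantee can be reached at a cost close to $n^{K-1}$.

It would also be of interest to find the optimal bounds as functions of the batched curvature of [1], jointly with the rank and the batch size.

## 6 Conclusions

The trade-off that Nemhauser and Wolsey found for cardinality constraints does not extend to matroids, at any rank or any batch size below it. We determined the trade-off for matroids through the term of order $1/K$ for fixed batch sizes, up to an exponentially small error for the largest batch size, and exactly for rank two. In each case, the hard instances are partition matroids.

## Appendix A: Proof of Inequality (1)

Recall that $l=r-1$ and $\epsilon=1/(10r)$. The logarithm of the left side of (1) is at least
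$$\ln\big(1+\chi(l)/l\big)-\epsilon l/r. \tag{8}$$
It suffices to show that (8) is at least $0.09\epsilon$.

Suppose first that $r\le10$. Then every $\chi_w$ is at least $\epsilon$. So (8) is at least $\epsilon-\epsilon^2/2-\epsilon l/r=0.95\epsilon/r\ge0.095\epsilon$.

Now suppose that $r\ge11$. From $\chi_w\ge\epsilon\min\{10w/r,1\}$, we obtain
$$\chi(w)\ge\epsilon(w-r/20)\ge\epsilon(w-0.055\,l).$$
For $w\ge l/2+1$, this improves the bound $\chi_w\ge\epsilon$ to $\chi_w\ge1.445\epsilon$. There are $\lfloor l/2\rfloor\ge0.45\,l$ such indices. Hence
$$\chi(l)/l\ge\epsilon(0.945+0.45\cdot0.445)\ge1.14\epsilon .$$
Since $\epsilon<0.01$, expression (8) is at least $0.14\epsilon-0.65\epsilon^2\ge0.13\epsilon$. ∎
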